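# Memory Efficient Uniformity Testing Against Every Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples a one-pass streaming algorithm with $m$ bits of memory needs to distinguish the uniform distribution from a *given* distribution $p$ whose labels are unknown. We answer this for every $p$, up to polylogarithmic factors, by an explicit formula. We also give a single tester that does not know $p$ and is within a polylogarithmic factor of the best $m$-bit tester designed for $p$. Both results hold for all memory budgets above a polylogarithmic minimum. With very little memory, only the $\ell_2$ distance from uniform matters. With more memory, collisions of every order and individually visible symbols each give rise to their own tradeoffs. The lower bound writes the advantage of a tester as a sum of advantages against single hidden symbols, and bounds each of these nearly optimally.

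## 1 Introduction

### 1.1 Background

Diakonikolas, Gouleakis, Kane and Rao [DGKR19] studied uniformity testing on $[n]$ when the samples arrive in a stream and only $m$ bits can be kept. Their *bipartite collision tester* stores a few samples and counts how often later samples hit them. In a wide range of parameters it detects every distribution at $\ell_1$ distance $\epsilon$ from uniform with $O(n\log n/(m\epsilon^4))$ samples. In part of that range they proved a matching lower bound, using distributions in which every probability is $(1\pm\epsilon)/n$.

This shows that waiting for pairwise collisions is the best use of memory against one particular alternative. A source can fail to be uniform in many other ways: a few symbols may be far too likely, some may be missing, or deviations may occur at many scales at once. We therefore ask:

*What is the best use of $m$ bits against each individual distribution $p$, and can one tester achieve it for all $p$ simultaneously?*

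**Computational Model.** An *$m$-bit tester* reads i.i.d. samples $X_1,\dots,X_N$ once and has at most $2^m$ states. Its state $M_t$ is a function of $t$, $M_{t-1}$, $X_t$ and a random string, and its answer is a function of $M_N$ and that string. Our lower bounds do not charge for the clock or the random string. Our algorithm stores its own counters and seeds.

Let $\mathrm{opt}_m(p)$ be the least $N$ for which some $m$-bit tester accepts the uniform distribution $U_n$ and rejects every relabeling of $p$, each with probability at least $2/3$. This tester may depend on $p$. Without the memory bound, this is the benchmark of Blanc, Canonne and Waingarten [BCW25].

### 1.2 Our Contributions

Write $\delta_i=p_i-1/n$. For real $N,m\ge1$ and integers $r\ge2$, define
$$s=\min\{n,N\},\qquad \rho=\min\Big\{1,\frac ms\Big\},\qquad \sigma=\frac1{\sqrt{Ns}},\qquad \tau_r=\max\Big\{\frac1N,\ \frac{(\rho n)^{1/(2r)}}{\sqrt{nN}}\Big\}.$$
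The stream contains at most $s$ distinct symbols, and $m$ counters can follow a fraction $\rho$ of them. The smallest deviation visible in the count of one symbol is about $\sigma$. Counting $r$-way collisions among $\rho n$ symbols detects deviations of $\ell_r$ norm about $\tau_r$.

Call symbol $i$ *light* if $|\delta_i|\le\sigma$ and *heavy* otherwise. The *score* of $p$ is
$$\Phi_p(N,m)=\sum_{i=1}^nA(|\delta_i|),\qquad A(x)=\begin{cases}\rho\,\sup_{r\ge2}(x/\tau_r)^r,&x\le\sigma,\\ \rho\,(x/\sigma)^2,&x>\sigma.\end{cases}$$
Throughout, $C$ denotes a sufficiently large absolute constant that may change from line to line.

**Theorem 1 (The tradeoff for every alternative).** *Let $p\ne U_n$, and let $N^*$ be the least positive integer with $\Phi_p(N^*,m)\ge1$. Then*
$$\frac{N^*}{C\log^4n}\ \le\ \mathrm{opt}_m(p)\ \le\ C\,N^*\log^7(nN^*).$$
*The lower bound holds for all $m\ge1$, and the upper bound for all $m\ge C\log^3(nN^*)$.*

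**Theorem 2 (One tester for all alternatives).** *For all $n,N$ and $m\ge C\log^3(nN)$, there is an $m$-bit tester using $O(N\log^{11}(nN))$ samples that accepts $U_n$ and rejects every $p$ with $\mathrm{opt}_m(p)\le N$, each with probability at least $2/3$.*

Table 1 evaluates the formula in four cases. In the last two rows, the remaining symbols are equally likely.

| Alternative | $N^*$, up to constants | Conditions |
|---|---|---|
| Any $p$ | between $\frac1{m\Vert\delta\Vert_2^2}$ and $\frac1{\Vert\delta\Vert_2^2}$ | none |
| All $\delta_i=\pm\epsilon/n$ | $\max\{\frac{\sqrt n}{\epsilon^2},\ \min\{\frac n{m\epsilon^4},\frac n{\sqrt m\,\epsilon^2}\}\}$ | none |
| $k\le n/2$ symbols with $\delta_i=\alpha\in(0,1/n]$ | $\max\{\frac1{mk\alpha^2},\frac1{n\alpha^2}\}$ | $m\le(n/k)^2$ |
| $\sqrt n$ symbols with $\delta_i=n^{-1+1/(2r)}$ | $n/m^{1/(r-1)}$ | $n^{(r-1)/(2r)}\le m\le n^{(r-1)/r}$ |

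*Table 1: Some sample–memory tradeoffs given by Theorem 1.*

We highlight four consequences.

1. With polylogarithmic memory, the complexity of every $p$ is $\tilde\Theta(1/\|p-U_n\|_2^2)$.
2. Every exponent $1/(r-1)$ occurs in the tradeoff of some distribution.
3. Memory can be useless over a polynomially long range. In the third row, going from $n/k$ to $(n/k)^2$ bits gains only polylogarithmic factors.
4. The two ends of a tradeoff do not determine its middle. Compare the fourth row for $r=4$ with the second row for $\epsilon=n^{-1/8}$. Both need about $n^{5/4}$ samples with polylogarithmic memory and $n^{3/4}$ with unlimited memory. At $m=n^{3/8}$, they need $n^{7/8}$ and $n^{17/16}$ respectively.

### 1.3 Overview of our Approach

**Testing Algorithm.** For light symbols, we keep exact counts on a random $\rho$ fraction of the domain and compute centered collision statistics of all orders up to $O(\log n)$. For heavy symbols, exact counts are wasteful, because a heavy symbol can remain visible when it shares a counter with many others. We therefore hash the domain into buckets, follow $m$ of them, and try all bucket sizes in turn.

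**Information-Theoretic Lower Bound.** We transform $p$ into $U_n$ one symbol at a time. At step $g$, the first $g-1$ probabilities are already equal, and we average the $g$-th with them. Since the labels are random, noticing this step means detecting one hidden symbol, a *needle*, among $g$ otherwise identical symbols.

A hybrid argument with $n$ steps is useful only if the tiny advantage at each step is bounded very accurately. In particular, we cannot afford the square root in Pinsker's inequality. The advantage is a polynomial in the weight of the needle, and we bound its coefficients in two ways, corresponding to the two terms in $\tau_r$:

- The advantage against a planted $r$-way collision is *linear* in the memory. The first-order part of the likelihood ratio cancels when we average over the needle.
- The advantage is limited by the collisions that occur by chance. A martingale recursion reduces every order $r$ to what the state knows about the vector of counts.

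### 1.4 Related work

**Distribution Testing.** Collision testing goes back to [GR00], and the hard instances for $\ell_1$ distance to [Pan08]. Competitive testing was studied in [ADJ+11], and sparse alternatives in [BhM21]. The closest work without memory constraints is [BCW25], whose tester has overhead polylogarithmic in the optimal sample size. It works from the symbol counts and does not address memory. Theorem 2 gives such a guarantee at every memory budget, with an overhead that also depends polylogarithmically on $n$.

**Testing with Limited Memory.** Canonne and Yang [CY24] simplified and extended the algorithms of [DGKR19], obtaining the upper bounds in the second row of Table 1. They asked for matching lower bounds in all regimes. That row supplies them, up to polylogarithmic factors, as one special case. Li and Lyu [LL25] proved multi-pass lower bounds for the same family, and [BOS22] studied memory when samples are unlimited. Tradeoffs are also known for collision probability [CMVW16], entropy [LH26] and several planted structures [GHPS26].

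For one needle of probability $\beta$ in a large domain, a line of work [AMOP08, LZ23, BGL+24] established $mN\beta^2=\Omega(1)$, including versions for several passes. These results concern worst-case guarantees or particular families, and some are sharper than ours in logarithmic factors. To our knowledge, no earlier work determines the tradeoff for a general alternative.

**Borrowed Tools.** Our test for heavy symbols adapts the hashing and subsampling of [CCF02, IW05]. The quantities $I(X_\ell;M_t\mid M_{\ell-1})$ come from [BGW20], and [BGL+24] applied their multi-pass version to the needle problem. Advantage bounds linear in the resource are known for set disjointness [BM13] and for the streaming switching lemma [Din20]. Bounding the norm of the conditional expected counts is the key idea in the lower bound of [DGKR19]. Splitting monomials at their last variable is familiar from work on branching programs, such as [FK18].

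### 1.5 Organization

Section 2 records properties of the score. Section 3 gives the tester. Section 4 proves the lower bound and then derives Theorems 1 and 2 and Table 1. Section 5 lists open problems.

## 2 Preliminaries

**Notation.** We assume $n\ge2$ and put $L=2\lceil\log_2n\rceil$. Information is measured in nats. For $W\subseteq[n]$, the restriction of $\delta$ to $W$ is $\delta_W$.

Since $\rho n\ge1$ and $\sigma=\max\{1/N,1/\sqrt{nN}\}$, we have $\tau_r\ge\sigma$. We will often use
$$\rho\,(x/\tau_r)^r=\min\Big\{\rho\,(Nx)^r,\ \sqrt{\rho/n}\,\big(\sqrt{nN}\,x\big)^r\Big\}.\tag{1}$$
If $N\ge n$, then $(x/\tau_r)^r=(x/\sigma)^r/\sqrt{\rho n}$, so the supremum defining $A$ is attained at $r=2$.

**Lemma 3.** *(i) $A(x)/x^2$ is nondecreasing in $x$, and $Nx^2\le\rho(x/\tau_2)^2\le A(x)\le\rho(x/\sigma)^2=\min\{m,s\}Nx^2$.*

*(ii) $\Phi_p$ is nondecreasing in $m$, and $\Phi_p(KN,m/J)\ge\sqrt{K/J}\,\Phi_p(N,m)$ whenever $1\le J\le\min\{K,m\}$.*

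*Proof.* Part (i) follows from $\tau_r\ge\sigma$, from (1), and from $\rho N,\rho n\ge1$. Monotonicity in $m$ follows from (1) and the definition of $A$.

Passing to $(KN,m/J)$ does not increase $\sigma$, and divides $\rho$ by at most $KJ$. If $x$ is light afterwards, it was light before, and both entries of (1) grow by a factor of at least $\sqrt{K/J}$. If $x$ is heavy afterwards, its new value is at least $(K/J)\min\{m,s\}Nx^2\ge(K/J)A(x)$. ∎

## 3 Memory Efficient Testing Against Every Alternative

Our tester combines two subroutines, given in Sections 3.1 and 3.2.

> **Algorithm** Instance-Uniformity$(p,n,N,m)$
>
> 1. Replace $N$ by $\lceil(400L)^2N\rceil$, and then $m$ by $\min\{\lceil m\rceil,n,N\}$. Compute $\rho,\sigma,\tau_r$ from the new values.
> 2. Run Watched-Collisions and then Hashed-Counts, on fresh samples.
> 3. Return "NO" if either does. Otherwise return "YES".

**Theorem 4.** *Instance-Uniformity uses $O(N\log^4n)$ samples and $O(m\log^2n\cdot\log(nN))$ bits. It accepts $U_n$ and rejects every $p$ with $\Phi_p(N,m)\ge1$, each with probability at least $2/3$.*

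For the rest of this section, $N$ and $m$ denote the values after Step 1, so $m=\rho s$. By Lemma 3, a score of at least $1$ has become at least $400L$. Hence the light symbols or the heavy symbols contribute at least $200L$, and Theorem 4 follows from Lemmas 5 and 7 below.

### 3.1 Light Symbols: Collisions of All Orders

Let $N_1=C_1L^2N$ for a large constant $C_1$, and let $\lambda=N_1/n$. Define the Poisson–Charlier polynomials $Q_r$ by
$$G_c(z)=e^{-\lambda z}(1+z)^c=\sum_{r\ge0}Q_r(c)\,z^r/r!.$$

> **Algorithm** Watched-Collisions
>
> 1. Choose $W\subseteq[n]$ by including symbols pairwise independently, with probability the power of two in $[\rho,2\rho)$.
> 2. Draw $\mathrm{Poi}(N_1)$ samples. Store the nonzero counts $c_i$ for $i\in W$.
> 3. Abort with "YES" if $|W|>200\rho n$, if more than $100N_1$ samples are needed, or as soon as more than $200C_1L^2m$ counts are stored.
> 4. For $2\le r\le L$, let $Z_r=\sum_{i\in W}Q_r(c_i)$ and $\theta_r=\frac14(N_1\tau_r/2)^r$. Return "NO" if some $Z_r\ge\theta_r$, and "YES" otherwise.

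**Lemma 5.** *Watched-Collisions uses $O(L^2N)$ samples and $O(mL^2\log(nN))$ bits. It accepts $U_n$ with probability at least $0.9$. If the light symbols contribute at least $200L$ to the score, it rejects with probability at least $0.9$.*

*Proof.* The set $W$ is described by a seed of $O(\log n)$ bits, and Step 3 enforces the resource bounds. The expected number of stored counts is at most $2\rho\min\{n,N_1\}\le2C_1L^2m$. By Markov's inequality, the algorithm aborts with probability at most $3/100$. We analyze the statistics as if sampling were never aborted, for a fixed $W$ with $|W|\le200\rho n$.

The counts are independent, with $c_i\sim\mathrm{Poi}(\lambda+d_i)$ and $d_i=N_1\delta_i$. For $c\sim\mathrm{Poi}(\lambda+d)$,
$$\mathbf E\,G_c(z)=e^{dz},\qquad \mathbf E\,G_c(z)G_c(z')=e^{dz+dz'+(\lambda+d)zz'}.$$
Comparing coefficients gives
$$\mathbf E\,Q_r(c)=d^r,\qquad \mathbf{Var}\,Q_r(c)=\sum_{j=1}^r\binom rj^2j!\,(\lambda+d)^jd^{2(r-j)}.\tag{2}$$

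**Completeness Analysis.** If $p=U_n$, then $Z_r$ has mean $0$ and variance $|W|\,r!\,\lambda^r$. Since $\tau_r^{2r}\ge\rho n/(nN)^r$, Chebyshev's inequality gives $\Pr[Z_r\ge\theta_r]\le3200\,(4rN/N_1)^r$. For large $C_1$, these probabilities sum to at most $1/100$.

**Soundness Analysis.** Let $Y$ be the sum of $A(|\delta_i|)/\rho$ over the light symbols in $W$. Each term is at most $1$, so over the choice of $W$ we have $\mathbf{Var}\,Y\le\mathbf EY$. Also $\mathbf EY\ge200L\ge400$. Thus $Y\ge L$ with probability at least $99/100$.

**Claim 6.** *If $Y\ge L$, then some $2\le r\le L$ satisfies $\|\delta_W\|_r\ge\tau_r/2$ and $\sum_{i\in W}\delta_i^r\ge\frac12\|\delta_W\|_r^r$.*

*Proof.* If $N\ge n$, then $Y\le\|\delta_W\|_2^2/\tau_2^2$ and $r=2$ works. So let $N<n$. Since $\tau_L\le2\sigma$, for $x\le\sigma$ and $r\ge L$ we have $(x/\tau_r)^r\le(x/\sigma)^L\le(2x/\tau_L)^L$. Therefore
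$$L\le Y\le\sum_{r=2}^{L-1}\big(\|\delta_W\|_r/\tau_r\big)^r+\big(2\|\delta_W\|_L/\tau_L\big)^L.$$
Choose $r$ whose term is at least $1$. This $r$ works unless it is odd and the negative coordinates contribute more than a quarter of $\|\delta_W\|_r^r$. In that case $r<L$, since $L$ is even. Negative coordinates have $|\delta_i|\le1/n$, so
$$4\|\delta_W\|_2^2\ge n^{r-2}\tau_r^r=\max\Big\{\frac{(n/N)^{r-2}}{N^2},\ \frac{\sqrt{\rho n}\,(n/N)^{(r-2)/2}}{nN}\Big\}\ge\tau_2^2.$$
Hence $r=2$ works. ∎

Fix this $r$ and put $R=N_1\|\delta_W\|_r$. Then $\mathbf EZ_r\ge R^r/2$ and $\theta_r\le R^r/4$. For $1\le j\le r$, monotonicity of norms and Hölder's inequality give
$$\sum_{i\in W}|d_i|^{2r-j}\le R^{2r-j},\qquad \sum_{i\in W}|d_i|^{2(r-j)}\le|W|^{j/r}R^{2(r-j)}.$$
Substituting these and $(\lambda+d)^j\le2^j(\lambda^j+|d|^j)$ into (2), we get
$$\frac{\mathbf{Var}\,Z_r}{R^{2r}}\le\sum_{j=1}^r(2r^2)^j\Big[\Big(\frac{\lambda|W|^{1/r}}{R^2}\Big)^j+\frac1{R^j}\Big].$$
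Since $R\ge N_1\tau_r/2$, both $\lambda|W|^{1/r}/R^2$ and $1/R$ are at most $60N/N_1$. The sum is therefore at most $1/1600$ for large $C_1$, and $Z_r\ge\theta_r$ with probability at least $99/100$. The total failure probability is at most $5/100$. ∎

### 3.2 Heavy Symbols: Shared Counters

> **Algorithm** Hashed-Counts
>
> For each power of two $B\in[m,2mn]$, repeat Steps 1–3 fifty times. Return "YES" if no repetition rejects.
>
> 1. Independently choose a pairwise independent hash $h:[n]\to[B]$ and 4-wise independent signs $\xi:[n]\to\{\pm1\}$. The *cells* are the $2m$ sets $\{i:h(i)=b,\ \xi(i)=a\}$ with $b\le m$ and $a=\pm1$.
> 2. Draw $N_2=C_2LN$ samples, for a large constant $C_2$. Record the empirical mass $\hat p(S)$ of each cell $S$.
> 3. Return "NO" if some cell has $|\hat p(S)-U_n(S)|>\theta(S):=\frac1{100}\big(\sqrt{U_n(S)/N}+1/N\big)$.

**Lemma 7.** *Hashed-Counts uses $O(L^2N)$ samples and $O(m\log(nN))$ bits. It accepts $U_n$ with probability at least $0.9$. If the heavy symbols contribute at least $L$ to the score, it rejects with probability at least $0.9$.*

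*Proof.* There are $O(L)$ repetitions, and they reuse the same memory. Suppose $t\ge\theta(S)$ and $p(S)\le U_n(S)+2t$. Then $p(S)+t=O(Nt^2)$, so Bernstein's inequality gives
$$\Pr\big[|\hat p(S)-p(S)|\ge t\big]\le2e^{-\Omega(C_2L)}.\tag{3}$$

**Completeness Analysis.** Apply (3) with $t=\theta(S)$, and take a union bound over the $O(nL)$ cells examined.

**Soundness Analysis.** We have $\sum_{i\text{ heavy}}mN\delta_i^2\ge L\ge\sum_{k\le n}1/k$. Hence for some $k$, the $k$-th largest value $\alpha$ among the $|\delta_i|$ satisfies $\alpha>\sigma$ and $mNk\alpha^2\ge1$.

Consider $B\in[mk,2mk)$, and put $\mu=km/B\in(1/2,1]$. By pairwise independence, one of the top $k$ symbols lands in a bucket $b\le m$ with probability at least $\mu-\mu^2/2\ge3/8$. By Markov's inequality, the probability that one of them lands in such a bucket together with more than $100n/B$ other symbols is at most $\mu/100$. So with probability at least $1/3$, some followed bucket contains one of the top $k$ symbols and has uniform mass at most
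$$1/n+100/B\le101N\alpha^2.$$

The sum $\sum\xi(i)\delta_i$ over this bucket has second moment at least $\alpha^2$. Its fourth moment is at most three times the square of its second moment. By the Paley–Zygmund inequality, its absolute value is at least $\alpha/2$ with probability at least $3/16$. In that event, one of the two cells $S$ of the bucket satisfies
$$|p(S)-U_n(S)|\ge\alpha/4\ge2\theta(S).$$
Such a cell appears in some repetition except with probability $(15/16)^{50}<0.04$. Applying (3) with $t=|p(S)-U_n(S)|/2$ shows that it causes rejection with probability at least $0.99$. ∎

## 4 Memory Lower Bounds for Every Alternative

For a tester and a distribution $q$, let $a(q)$ be the probability of accepting a uniformly random relabeling of $q$.

**Theorem 8.** *Every $m$-bit tester with $N$ samples satisfies, for every $p$,*
$$|a(p)-a(U_n)|\le C\log^2n\cdot\Phi_p(N,m).$$

By averaging over the random string, we may assume that the tester is deterministic.

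### 4.1 Background from Information Theory

Let $\Psi(x)=\min\{x^2,|x|\}$. For $x\ge-1$ we have $\Psi(x)\le3((1+x)\ln(1+x)-x)$, and hence
$$\mathbf E_Q\,\Psi(dP/dQ-1)\le3\,\mathrm{KL}(P\|Q).\tag{4}$$

Suppose $M$ is a function of $X$, and $X'$ is an independent copy of $X$. Jensen's inequality, conditioned on each value of $M$, gives
$$\mathbf E\,\phi(M,X)\le H(M)+\mathbf E_M\ln\mathbf E_{X'}e^{\phi(M,X')}\tag{5}$$
for every function $\phi$.

For a deterministic $m$-bit algorithm reading independent samples, the law of $(X_\ell,M_t)$ given $X_{<\ell}$ depends only on $M_{\ell-1}$, for $\ell\le t$. The chain rule then gives, as in [BGW20],
$$\sum_{\ell\le t}I(X_\ell;M_t\mid M_{\ell-1})=I(X_{\le t};M_t)\le m.\tag{6}$$

The next lemma takes the place of Pinsker's inequality.

**Lemma 9.** *If $\eta_1,\dots,\eta_k\ge-1$ are bounded martingale differences, then*
$$\mathbf E\Big|\prod_j(1+\eta_j)-1-\sum_j\eta_j\Big|\le24\sum_j\mathbf E\,\Psi(\eta_j).$$

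*Proof.* Let $P=\prod_j(1+\eta_j)$, $S=\sum_j\eta_j$ and $R=\sum_j\Psi(\eta_j)$. Since $P-1-S$ has mean zero, the left side equals $2\mathbf E(1+S-P)_+$.

If $R\le1/4$, then all $|\eta_j|\le1/2$, and $P\ge e^{S-R}\ge1+S-R$. If $R>1/4$, then $1+S-P\le1+|S|\le2+\Psi(S)\le8R+\Psi(S)$. So in both cases $(1+S-P)_+\le8R+\Psi(S)$.

It remains to show $\mathbf E\Psi(S)\le4\mathbf ER$. Write $S=S'+S''$, where $S'$ and $S''$ sum the conditionally centered versions of $\eta_j\mathbf 1[|\eta_j|\le1]$ and $\eta_j\mathbf 1[|\eta_j|>1]$. As $\Psi$ is 2-Lipschitz, $\Psi(S)\le S'^2+2|S''|$. Orthogonality of the increments of $S'$ and the triangle inequality for $S''$ finish the proof. ∎

### 4.2 The Advantage Against One Needle

A *program* of length $T$ over $[g]$, where $g\ge2$, is a deterministic $m$-bit algorithm with a final value $f=f(M_T)\in[0,1]$. For $v\in[g]$ and $-\frac1{g-1}\le\beta\le1$, let $U_{\beta,v}=(1-\beta)U_g+\beta\mathbf 1_v$, where $\mathbf 1_v$ is the point mass at $v$.

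Below, $\mathbf E_v$ averages over a uniform $v\in[g]$, and an unadorned $\mathbf E$ refers to uniform samples. The advantage of the program is the polynomial
$$\Delta(\beta)=\mathbf E_v\,\mathbf E_{X\sim U_{\beta,v}^T}[f]-\mathbf E[f]=\sum_rD_r\beta^r.$$

**Theorem 10.** *We have $D_0=D_1=0$. For $r\ge2$, with $V=\min\{10m(T+g\ln g),\,gT\}$,*
$$|D_r|\le C\,4^r\min\Big\{m\binom T{r-1},\binom Tr\Big\},\tag{7}$$
$$D_r^2\le V\,g^{r-2}\binom T{r-1}.\tag{8}$$
*Moreover,*
$$|\Delta(\beta)|\le CmT\beta^2\ \text{ for }\beta\ge0,\qquad |\Delta(\beta)|\le CmT\beta^2\ln g\ \text{ for }\beta<0.\tag{9}$$

The proof has three parts.

**Planted Collisions.** For $S\subseteq[T]$, let $b_S$ be the change in $\mathbf Ef$ when all samples at times in $S$ are replaced by one common uniform symbol $v$. Let $b_r$ be the average of $b_S$ over sets of size $r$. Note that $b_0=b_1=0$.

**Lemma 11.** *For $2\le r\le T$, we have $|b_r|\le\min\{1,72mr^2/T\}$.*

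*Proof.* Let $S=\{t_1<\dots<t_r\}$ and $t_{r+1}=T+1$. The states $Y_j=M_{t_{j+1}-1}$, for $0\le j\le r$, form a Markov chain. Let $K_j$ be its $j$-th transition kernel, and let $K_j^v$ be that kernel when $X_{t_j}$ is fixed to $v$. Then $\mathbf E_vK_j^v=K_j$. Put
$$\eta_j^v=\frac{K_j^v(Y_{j-1},Y_j)}{K_j(Y_{j-1},Y_j)}-1.$$
For fixed $v$ these are martingale differences, and $\prod_j(1+\eta_j^v)$ is the likelihood ratio of the chain with $v$ planted. Since $\mathbf E_v\eta_j^v=0$ pointwise,
$$b_S=\mathbf E_v\mathbf E\Big[f\cdot\Big(\prod_j(1+\eta_j^v)-1-\sum_j\eta_j^v\Big)\Big].$$
Lemma 9 and (4) now give
$$|b_S|\le72\sum_jI(X_{t_j};M_{t_{j+1}-1}\mid M_{t_j-1}).$$

Average this over $S$. For $t<T$, the term $I(X_\ell;M_t\mid M_{\ell-1})$ appears only if $\ell,t+1\in S$, which has probability $\frac{r(r-1)}{T(T-1)}$. For $t=T$, it appears with probability at most $r/T$. By (6), the average is at most $72m\,(r(r-1)+r)/T$. ∎

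For $\beta\in[0,1]$, conditioning on the number of planted samples gives
$$\Delta(\beta)=\sum_j\binom Tj\beta^j(1-\beta)^{T-j}b_j.$$
Since $j^2\le2j(j-1)$ for $j\ge2$, we get $|\Delta(\beta)|\le144mT\beta^2$. This is the first half of (9). Comparing coefficients gives
$$D_r=\binom Tr\sum_{j\le r}(-1)^{r-j}\binom rjb_j.$$
Hence $D_0=D_1=0$, and (7) follows from Lemma 11 and $\frac rT\binom Tr\le\binom T{r-1}$.

**Chance Collisions.** The likelihood ratio of $U_{\beta,v}$ at time $t$ is $1+\beta y_t^v$, where $y_t^v=g\mathbf 1[X_t=v]-1$. Let $e_{r,t}^v$ be the elementary symmetric polynomial of degree $r$ in $y_1^v,\dots,y_t^v$. Then $D_r=\mathbf E_v\mathbf E[f\,e_{r,T}^v]$ for $r\ge1$. Define
$$F_{r,t}^v=\mathbf E[e_{r,t}^v\mid M_t],\qquad V_{r,t}=\mathbf E_v\mathbf E\,(F_{r,t}^v)^2.$$

**Lemma 12.** *For $r\ge1$ and $t\le T$, we have $V_{r,t}\le Vg^{r-1}\binom t{r-1}$.*

*Proof.* First let $r=1$. The bound $V_{1,t}\le gt$ holds because the $y_\ell^v$ are independent over $\ell$, with mean zero and variance $g-1$.

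For the other bound, let $c$ be the vector of counts at time $t$. Put $\lambda=t/g$ and $\mu=\mathbf E[c-\lambda\mathbf 1\mid M_t]$, so that $V_{1,t}=g\,\mathbf E\|\mu\|_2^2$. For a fixed $w\in[-1,1]^g$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbf E\,e^{\langle w,c-\lambda\mathbf 1\rangle}\le e^{\lambda\|w\|_2^2}.\tag{10}$$
Set $\Lambda=2\lambda+2\ln g$ and $w_v=(\mu_v/\Lambda)\mathbf 1[|\mu_v|\le\Lambda]$. This $w$ is a function of $M_t$. By (5) and (10), $\mathbf E[\langle w,\mu\rangle-\lambda\|w\|_2^2]\le m$. As $\Lambda\ge2\lambda$, the coordinates with $|\mu_v|\le\Lambda$ contribute at most $2\Lambda m$ to $\mathbf E\|\mu\|_2^2$.

Every other coordinate has $\mu_v>\Lambda$, because $\mu_v\ge-\lambda$. For it, $\mu_v^2\le4(\mu_v-\Lambda/2)^2\le4e^{\mu_v-\Lambda/2}$. Jensen's inequality and (10) give $\mathbf Ee^{\mu_v}\le e^\lambda$, so these coordinates contribute at most $4$ in total. Thus $V_{1,t}\le g(2\Lambda m+4)\le10m(t+g\ln g)$.

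Now let $r\ge2$. Splitting each monomial at its last variable gives $e_{r,t}^v=\sum_{\ell\le t}y_\ell^v\,e_{r-1,\ell-1}^v$. Given $M_{\ell-1}$, the earlier samples are independent of $(X_\ell,M_t)$. Therefore
$$F_{r,t}^v=\mathbf E\Big[\sum_{\ell\le t}y_\ell^v\,F_{r-1,\ell-1}^v\ \Big|\ M_t\Big].\tag{11}$$
The summands are martingale differences, and conditional expectation contracts the $L^2$ norm. Hence $V_{r,t}\le g\sum_{\ell\le t}V_{r-1,\ell-1}$. The lemma follows by induction, using $\sum_{\ell\le t}\binom{\ell-1}{r-2}=\binom t{r-1}$. ∎

To prove (8), we average (11) over $v$ before taking norms, which saves a factor of $g$:
$$D_r=\mathbf E\Big[f\sum_{\ell\le T}\Big(F_{r-1,\ell-1}^{X_\ell}-\mathbf E_vF_{r-1,\ell-1}^v\Big)\Big].$$
The summands are martingale differences with second moments at most $V_{r-1,\ell-1}$. By Cauchy–Schwarz, $D_r^2\le\sum_\ell V_{r-1,\ell-1}$, and Lemma 12 gives (8).

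**Needles of Negative Weight.** Let $\beta<0$, so that $|\beta|g\le2$. If $T\le g$, then (7) gives
$$|\Delta(\beta)|\le CmT\beta^2\sum_{r\ge2}\frac{4^r2^{r-2}}{(r-1)!}=O(mT\beta^2).\tag{12}$$

If $T>g$, cut the stream into at most $2T/g$ blocks of length at most $g$. Let $Y_j$ be the state after block $j$. Let $1+\eta_j^v$ be the likelihood ratio of the transition from $Y_{j-1}$ to $Y_j$ under $U_{\beta,v}$, relative to $U_g$. By Lemma 9,
$$|\Delta(\beta)|\le\sum_j\big|\mathbf E_v\mathbf E[f\eta_j^v]\big|+24\sum_j\mathbf E_v\mathbf E\,(\eta_j^v)^2.$$
Condition on $Y_{j-1}$. Block $j$ is then a program of length $t\le g$ with final value $\mathbf E[f\mid Y_j]$. By (12), each term of the first sum is $O(mg\beta^2)$.

For this block program, $\eta_j^v=\sum_{r\ge1}\beta^rF_{r,t}^v$. Lemma 12 and the triangle inequality bound its $L^2$ norm, over $v$ and the samples, by
$$|\beta|\sqrt{Cmg\ln g}\ \sum_{r\ge1}\frac{2^{r-1}}{\sqrt{(r-1)!}}.$$
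So each term of the second sum is $O(mg\beta^2\ln g)$. Summing over blocks gives the second half of (9), and Theorem 10 is proved. ∎

### 4.3 From One Needle to an Arbitrary Distribution

*Proof of Theorem 8.* Write $\Phi=\Phi_p(N,m)$. We may assume $\Phi<1/8$, since otherwise the claim is trivial.

Order the symbols in a way to be chosen below. Let $p^{(g)}$ be $p$ with its first $g$ entries replaced by their average, so $p^{(1)}=p$ and $p^{(n)}=U_n$. For $g\ge2$, put
$$w_g=\sum_{i\le g}p_i,\qquad \alpha_g=p_g-\frac1{g-1}\sum_{i<g}p_i,\qquad \Delta_g=a(p^{(g-1)})-a(p^{(g)}).$$
Then $p^{(g-1)}=p^{(g)}+\alpha_g(\mathbf 1_g-U_g)$. Steps with $w_g=0$ change nothing and are omitted.

A uniform relabeling remains uniform if we first swap $g$ with a uniform $v\in[g]$. Thus $\Delta_g$ compares $p^{(g)}+\alpha_g(\mathbf 1_v-U_g)$ with $p^{(g)}$, under a common relabeling independent of $v$.

Condition on this relabeling, on the times at which the sample comes from $[g]$, and on all other samples. These data have the same law in both experiments and are independent of $v$. What remains is a program over $[g]$ of length $T\sim\mathrm{Bin}(N,w_g)$. Hence $\Delta_g$ is the average of $\Delta(\alpha_g/w_g)$ over these programs. In particular, (9) gives
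$$|\Delta_g|\le CmN\alpha_g^2\,(\ln n)/w_g.\tag{13}$$

**[Case I: at least $n/2$ symbols have $|\delta_i|\le1/(2n)$.]** Order the symbols by increasing $|\delta_i|$. Then $|\alpha_g|\le2|\delta_g|$ and $w_g\ge g/(4n)$ for all $g$. We claim that
$$|\Delta_g|\le C\,\frac ng\,A(|\delta_g|)\ln n.\tag{14}$$

If symbol $g$ is heavy, then $\rho<1$, since otherwise $\Phi>1$. So $A(|\delta_g|)=mN\delta_g^2$, and (14) follows from (13).

Suppose that symbol $g$ is light, and write $x=|\alpha_g|$ and $w=w_g$. Here $\mathbf E$ averages over the programs. We have $|\Delta_g|\le\sum_{r\ge2}(x/w)^r\,\mathbf E|D_r|$ and $\mathbf E\binom Tj\le(Nw)^j/j!$. Also $\min\{m/(Nw),1\}\le\rho/w\le4\rho n/g$. So (7) gives
$$(x/w)^r\,\mathbf E|D_r|\le C\,\frac ng\cdot\frac{4^r}{(r-1)!}\cdot\rho\,(Nx)^r.$$
Next,
$$\mathbf EV\le Nw\cdot\min\Big\{10m\Big(1+\frac{4n\ln n}N\Big),\ n\Big\}\le C\,Nw\,\rho n\ln n.$$
So (8), Cauchy–Schwarz and $g/w\le4n$ give
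$$(x/w)^r\,\mathbf E|D_r|\le\frac{\sqrt{C\rho n\ln n}}{g}\cdot\frac{(x^2gN/w)^{r/2}}{\sqrt{(r-1)!}}\le C\sqrt{\ln n}\ \frac ng\cdot\frac{2^r}{\sqrt{(r-1)!}}\cdot\sqrt{\rho/n}\,\big(\sqrt{nN}\,x\big)^r.$$
Take the smaller of the two bounds, and use (1) and $x\le2|\delta_g|$. This yields
$$|\Delta_g|\le C\sqrt{\ln n}\ \frac ng\sum_{r\ge2}\frac{8^r}{\sqrt{(r-1)!}}\,\rho\,(|\delta_g|/\tau_r)^r.$$
The coefficients have a finite sum, so (14) follows.

Finally, $1/g$ decreases while $A(|\delta_g|)$ is nondecreasing. Chebyshev's sum inequality gives
$$\sum_g\frac ngA(|\delta_g|)\le\Big(\sum_g\frac1g\Big)\Phi\le(1+\ln n)\Phi.$$
Summing (14) completes this case.

**[Case II: more than $n/2$ symbols have $|\delta_i|>1/(2n)$.]** Now $n\|\delta\|_2^2\ge1/8$, so $\|p\|_2^2=1/n+\|\delta\|_2^2\le9\|\delta\|_2^2$. Put $y=\rho N^2/n$. By Lemma 3 and (1),
$$\Phi\ge n\|\delta\|_2^2\,\min\{y,\sqrt y\}.\tag{15}$$
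Since $\Phi<1/8$, we have $y<1$, and therefore $\rho N^2\|p\|_2^2\le9\Phi$.

Suppose $\rho=1$. Conditioned on having no repeated symbol, the stream has the same law under $U_n$ and under a random relabeling of $p$. In either case, a repetition has probability at most $N^2\|p\|_2^2$. So the advantage is at most $9\Phi$.

Suppose $\rho<1$, so that $m\le\rho N$. Order the symbols by increasing $p_i$, which gives $0\le\alpha_g\le p_g$. By (13), it suffices to show $\sum_gp_g^2/w_g\le C\|p\|_2^2\ln n$. We split the sum into three ranges.

- The terms with $w_g>1/2$ total at most $2\|p\|_2^2$.
- The terms with $w_g<1/n$ are each at most $p_g$, so they total at most $1/n\le\|p\|_2^2$.
- If $1/n\le w_g\le1/2$, the later symbols have total mass at least $1/2$ and probabilities at least $p_g$. Hence $p_g\le2\|p\|_2^2$. Over this range $\sum p_g/w_g\le1+\ln n$, since the first term is at most $1$ and each later term is at most $\ln(w_g/w_{g-1})$.

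This proves Theorem 8. ∎

### 4.4 Deriving the Tradeoffs

*Proof of Theorems 1 and 2.* Suppose $\mathrm{opt}_m(p)\le N$. Then some tester has advantage at least $1/3$, so Theorem 8 gives $\Phi_p(N,m)\ge1/(C\log^2n)$. By Lemma 3,
$$\Phi_p(CN\log^4n,\ m)\ge1.\tag{16}$$
This is the lower bound in Theorem 1.

Next suppose $\Phi_p(N,m)\ge1$ and $m\ge J:=C\log^3(nN)$. Lemma 3 gives $\Phi_p(JN,m/J)\ge1$. Run Instance-Uniformity with parameters $(JN,m/J)$. By Theorem 4 it uses $O(N\log^7(nN))$ samples and, for large $C$, at most $m$ bits. It depends only on $n,N,m$, and the score is invariant under relabeling.

Taking $N=N^*$ gives the upper bound in Theorem 1. Taking the sample size in (16) gives Theorem 2. ∎

*Verification of Table 1.* The first row is Lemma 3(i).

In the second row, for $N\le n/\epsilon^2$ all symbols are light and $r=2$ attains the supremum. So (15) is an equality, and $\Phi\ge1$ exactly when $\rho N^2\ge n/\epsilon^4$. Solving for $N$ gives the entry.

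In the last two rows, $k\le n/2$ symbols have a common excess $\alpha$. Lemma 3(i) gives $kA(\alpha)\le\Phi\le2kA(\alpha)$. By Lemma 3(ii), the factor $2$ changes $N^*$ by at most a constant factor.

In the third row, $\alpha$ is light up to $N=1/(n\alpha^2)$, where $kA(\alpha)\le k\sqrt m/n\le1$. Beyond that point $kA(\alpha)=\min\{m,n\}Nk\alpha^2$. This gives the entry.

In the fourth row, put $z=n^{1/(2r)}$ and $N=n/y$ with $z\le y\le z^2$. By (1),
$$kA(\alpha)=\sup_{j\ge2}\min\big\{\rho z^r(z/y)^j,\ \sqrt\rho\,(z^2/y)^{j/2}\big\}.$$
The first entry is nonincreasing in $j$, and the second is nondecreasing. At $j=r$ they equal $\rho n/y^r$ and its square root. So the threshold is $\rho n=y^r$. This gives $m=y^{r-1}$ in the stated range, and $N^*=\Theta(n^{1-1/r})$ for all larger $m$. ∎

## 5 Conclusions and Future Directions

Against every alternative to uniformity, a one-pass tester can do essentially no better than counting collisions on part of the domain or looking for outliers among shared counters. Several questions remain.

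**Logarithmic Factors.** We have not optimized the exponents. What is the smallest possible overhead in Theorem 2, and can it be made independent of $n$, as in [BCW25]?

**Multiple Passes.** The reduction to a single needle also applies to multi-pass algorithms, but Lemmas 11 and 12 use the Markov property of a single pass. Does Theorem 8 hold for $k$ passes with $m$ replaced by $km$?

**Communication.** The same question can be asked in the distributed model of [DGKR19], where each machine holds $\ell$ samples. A machine finds its internal collisions for free, so we expect the score to acquire further terms.
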